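\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\widetilde O}

\title{Communication-Optimal Sparse Cholesky Decomposition\\ on Graphs with an Excluded Topological Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical Cholesky decomposition reorders the usual operations and recomputes nothing. If it performs $F$ flops and produces $Z$ nonzeros, it must move $\Omega(Z+F/\sqrt M)$ words to and from a fast memory of size $M$. This bound is known to be attainable for dense matrices and for model problems. We attain it for \emph{every elimination ordering} of every matrix whose graph excludes a fixed topological minor. This includes all graphs of bounded degree and all planar graphs. Given an off-line symbolic analysis and a prescribed input layout, one cache-oblivious algorithm minimizes both bandwidth and latency costs at all levels of a memory hierarchy, up to constants that depend only on the excluded graph. The hypothesis cannot be dropped: some graphs need a factor $\Omega(\sqrt M)$ more. For arbitrary sparsity patterns, we show that the bandwidth cost of computing the factor $L$ is within a factor $O(\log\log n)$ of the cost of multiplying $L$ by $L^T$. Finally, for graphs with an excluded topological minor, we attain the parallel bandwidth bound up to polylogarithmic factors, under an explicit condition on the height of the elimination tree.
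\end{abstract}

\section{Introduction}

Consider a sparse symmetric positive definite matrix $A$ of order $n$ and its Cholesky decomposition $A=LL^T$. Once an elimination ordering is chosen, the storage and the arithmetic can be read off from the column counts of $L$. We ask whether the same is true of communication, that is, of the data moved between levels of memory or between processors.

For dense matrices, Ballard, Demmel, Holtz and Schwartz \cite{BDHS10} proved lower bounds on the numbers of words and messages moved. They also showed that one recursive algorithm meets both bounds at every level of a memory hierarchy. The lower bounds were soon extended to all sparsity patterns \cite{BDHS11}. To our knowledge, matching upper bounds have remained limited to special cases, such as regular grids ordered by nested dissection \cite{GDDP10}. Sparse solvers, however, are run on unstructured meshes with heuristic orderings. This paper determines the sequential communication cost in that setting.

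\subsection{Communication model}

We use the models of \cite{BDHS10}. A sequential machine computes in a fast memory of $M$ words. The input starts, and the output must end, in an unbounded slow memory. A \emph{message} transfers at most $M$ contiguous words. The \emph{bandwidth cost} counts words and the \emph{latency cost} counts messages. A parallel machine has $P$ processors with $M$ words each, and its costs are counted along the critical path. Throughout, $M$ is at least a sufficiently large absolute constant.

Let $G$ be the graph of $A$, with its vertices numbered $1,\dots,n$ in elimination order. Numerical cancellation is ignored. Let $R_v$ be the set of row indices of the off-diagonal nonzeros in column $v$ of $L$, and call $c_v=|R_v|+1$ the \emph{count} of $v$. The numbers of nonzeros and of flops are
\[
Z=\sum_v c_v,\qquad F=\sum_v c_v^2 .
\]
The entries of $L$ satisfy
\begin{equation}\label{eq:chol}
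L_{jj}=\Big(A_{jj}-\sum_{k:\,j\in R_k}L_{jk}^2\Big)^{1/2},\qquad
L_{ij}=\frac1{L_{jj}}\Big(A_{ij}-\sum_{k:\,i,j\in R_k}L_{ik}L_{jk}\Big).
\end{equation}
An algorithm is \emph{classical} if it evaluates these formulas, computing each product and each entry of $L$ once and forming the sums in any order. It may copy values, and it may operate on padding and explicit zeros.

Symbolic analysis depends only on the pattern. It is done off-line and is not charged. As in the dense case, the latency cost depends on the data layout, and we let the algorithm choose the layout. Changing it costs only $O(Z)$ words on a sequential machine.

\subsection{Communication Lower Bounds}

Every sequential classical algorithm has bandwidth and latency costs
\begin{equation}\label{eq:lb}
\Omega\Big(Z+\frac F{\sqrt M}\Big)\qquad\text{and}\qquad
\Omega\Big(1+\frac ZM+\frac F{M^{3/2}}\Big),
\end{equation}
respectively \cite{BDHS11}. These bounds see only two statistics of the pattern, and it is not evident that they can be met. An ordering may have almost no supernodes. Its elimination tree may also branch at many columns with large counts, so that large frontal matrices are assembled in order to eliminate very few columns. Our main result shows that neither difficulty matters on a wide class of graphs.

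\begin{theorem}[Main Theorem]\label{thm:main}
Fix $h$, and let $G$ contain no subdivision of the complete graph $K_h$. Take any elimination ordering of $G$. After a polynomial-time symbolic analysis, and with the columns of $A$ stored in an order that this analysis prescribes, Algorithm~1 computes $L$ with $O(F)$ operations and $O(Z)$ storage. The algorithm is classical and does not depend on $M$. For every $M$, its bandwidth and latency costs are
\[
\Theta\Big(Z+\frac F{\sqrt M}\Big)\qquad\text{and}\qquad
\Theta\Big(1+\frac ZM+\frac F{M^{3/2}}\Big).
\]
The constants depend only on $h$.
\end{theorem}

The hypothesis holds for meshes of bounded degree in any dimension, for planar graphs of unbounded degree, and for all graphs with an excluded minor. No separator property is assumed. We prove the theorem under a weaker condition, \emph{bounded overlap}, which dense and full-band matrices satisfy as well.

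\subsection{Communication Upper Bounds}

\subsubsection{Two-level memory model}

Our sequential conclusions are collected in Table~\ref{tbl}.

\begin{enumerate}
\item If a fixed topological minor is excluded, the bounds \eqref{eq:lb} are tight for every ordering. Up to a constant, choosing an ordering to minimize bandwidth cost therefore means minimizing $Z+F/\sqrt M$. The shape of the elimination tree plays no further role.

\item On unrestricted graphs the bounds \eqref{eq:lb} can be too small by a factor $\Omega(\sqrt M)$ (Theorem~\ref{thm:gap}). Hence, on a class closed under topological minors, they are attainable for all members, orderings and memory sizes if and only if the class omits some graph.

\item For every pattern, the least bandwidth cost of a classical decomposition is at least a constant times, and at most $O(\log\log n)$ times, that of the classical product $L\cdot L^T$ (Theorem~\ref{thm:all}). This is a two-sided, pattern-by-pattern analogue of the reduction in \cite{BDHS10}. The schedule here depends on $M$, and we do not claim that it can be found efficiently.
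\end{enumerate}

\subsubsection{Hierarchical memory model}

\begin{enumerate}\setcounter{enumi}{3}
\item Under the hypotheses of the Main Theorem, Algorithm~1 minimizes both costs between all adjacent levels of a hierarchy whose memory sizes at least double from level to level. Least-recently-used (LRU) replacement suffices (Corollary~\ref{cor:hier}).
\end{enumerate}

\subsubsection{Parallel model}

Let $H$ be the number of nodes on a longest leaf-to-root path of the elimination tree. We write $\tO$ to hide powers of $\log(nP)$.

\begin{enumerate}\setcounter{enumi}{4}
\item If a fixed topological minor is excluded and $M$ is at least a large constant times $Z/P$, then every ordering admits a parallel algorithm with bandwidth cost
\[
\tO\Big(\frac ZP+\frac F{P\sqrt M}+\Big(\frac{FZH}{P^2}\Big)^{1/3}+H\Big).
\]
This matches the lower bound up to polylogarithmic factors whenever $F/(P\sqrt M)$ exceeds a large constant times $MZH/F+H$. Theorem~\ref{thm:par} also bounds the latency and arithmetic costs.
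\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|c|}\hline
 & Bandwidth & Latency & Cache oblivious\\ \hline\hline
Lower bound \cite{BDHS11} & $\Omega(Z+F/\sqrt M)$ & $\Omega(Z/M+F/M^{3/2})$ & \\ \hline
Dense \cite{BDHS10} & $O(n^3/\sqrt M)$ & $O(n^3/M^{3/2})$ & yes\\ \hline
No $K_h$ subdivision & $O(Z+F/\sqrt M)$ & $O(Z/M+F/M^{3/2})$ & yes\\ \hline
Worst-case graph & $\Omega(F)$ & $\Omega(F/M)$ & \\ \hline
Every pattern & $\Omega(Q)$, \ $O(Q\log\log n)$ & & no\\ \hline
\end{tabular}
\caption{Sequential costs of classical algorithms, for $M\le Z$ and fixed $h$. Here $Q$ is the bandwidth cost of the classical product $L\cdot L^T$.}
\label{tbl}
\end{table}

Algorithm~1 is a multifrontal method \cite{DR83} with relaxed supernodes \cite{AG89}. Its dense kernels are the recursive ones of \cite{Gus97}, analyzed in \cite{BDHS10}, and such kernels were already used inside a multifrontal code in \cite{IST04}. Out-of-core sparse factorizations are studied in \cite{AGL10,RS99}, and parallel ones in \cite{GKK97,SLV19}; see \cite{LL26} for a recent survey. Pattern-dependent bounds for sparse matrix multiplication appear in \cite{BDKS16,Dinh26}. The main new ingredient here is a rule for merging columns whose fronts have total area $O(Z)$ and total volume $O(F)$ for every ordering of a graph with an excluded topological minor.

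Section~\ref{sec:lower} treats lower bounds, including the graphs on which \eqref{eq:lb} cannot be attained. Section~\ref{sec:upper} proves the structural lemmas and then analyzes the sequential, hierarchical and parallel algorithms.

\section{Communication Lower Bounds}\label{sec:lower}

A \emph{position} is the index pair of a nonzero of $L$. An \emph{update} is a triple $(k;j,i)$ with $j\le i$ and $i,j\in R_k$. It stands for the product $L_{ik}L_{jk}$ in \eqref{eq:chol}, and it \emph{uses} the positions $(i,k)$, $(j,k)$ and $(i,j)$. There are $(F-Z)/2$ updates.

\begin{definition}
An \emph{$m$-cover} is a family of sets of at most $m$ positions each, such that the positions used by any one update lie in a common set. Its weight is the sum of the sizes of its sets. Let $Q(m)$ be $Z$ plus the least weight of an $m$-cover.
\end{definition}

Covers ignore the dependencies among updates. They are close to the hypergraph partitions of \cite{BDKS16}. The next lemma is the segment argument of \cite{HK81,ITT04,BDHS11}, in the form that we need.

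\begin{lemma}\label{lem:lower}
The bandwidth cost $B$ of a sequential classical algorithm satisfies
\[
B\ \ge\ \frac{Q(3M)}7\ \ge\ \frac1{14}\Big(Z+\frac F{\sqrt{3M}}\Big).
\]
\end{lemma}

\begin{proof}
Every entry of $L$ is written, so $B\ge Z$. Say that $L_{ij}$, and the terms and partial sums in its formula, \emph{belong} to $(i,j)$. Cut the execution into segments of $M$ word transfers, the last possibly shorter. Call a position \emph{visible} in a segment if a value belonging to it is transferred during the segment or is in fast memory at one of its two ends. At most $3M$ positions are visible.

Suppose that the product of an update $(k;j,i)$ is formed in the segment. It is formed only once and must contribute to the output, so $(i,j)$ is visible. The operand $L_{ik}$ is present at the start, or is read, or is computed in the segment. In the last case it is written or is still present at the end, because it is an output. Thus $(i,k)$ is visible, and likewise $(j,k)$.

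The sets of visible positions therefore form a $3M$-cover. If $B\ge M$, its weight is at most $3M\lceil B/M\rceil\le6B$. Otherwise there is one segment and the weight is at most $Z\le B$. Hence $Q(3M)\le7B$.

By the Loomis--Whitney inequality, a set of $e$ positions contains the positions of at most $e^{3/2}$ updates. So $Q(m)\ge Z+(F-Z)/(2\sqrt m)\ge\frac12(Z+F/\sqrt m)$.
\end{proof}

A message carries at most $M$ words, so \eqref{eq:lb} follows. In the parallel case $Z\le PM$. Applying the same segment count to a processor that performs at least $(F-Z)/(2P)$ updates gives the known bounds
\begin{equation}\label{eq:parlb}
\Omega\big(F/(P\sqrt M)\big)-O(M)\ \text{ words},\qquad
\Omega\big(F/(PM^{3/2})\big)-O(1)\ \text{ messages}.
\end{equation}

Each set of a $3M$-cover can be cut into $O(1)$ parts of size at most $M/9$. Taking all unions of at most three parts shows that
\begin{equation}\label{eq:scale}
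Q(M/3)=O(Q(3M)).
\end{equation}
It follows that the least bandwidth cost of the classical product $L\cdot L^T$, with $L$ given, is $\Theta(Q(3M))$. Indeed, the proof of Lemma~\ref{lem:lower} applies to this product. Conversely, one can process the sets of an $(M/3)$-cover one at a time, and add the remaining terms $L_{ij}L_{jj}$ at cost $O(Z)$.

For sparse multiplication, bounds based on the flop count alone can be loose \cite{BBD13}. For Cholesky decomposition they can be as loose as possible, since $O(F)$ words always suffice.

\begin{theorem}\label{thm:gap}
For every $M$ there are a graph and an ordering, with $Z=O(F/\sqrt M)$, such that every classical algorithm has bandwidth cost $\Omega(F)$. This holds with the same $F$ even if the algorithm uses a different ordering. The constants are absolute.
\end{theorem}

\begin{proof}
Put $d=\lceil\sqrt M\,\rceil$. Take a clique on $N$ vertices and add $N^3$ \emph{outer} vertices, each joined to an independent, uniformly random $d$-subset of the clique. Let $\Gamma$ be the bipartite graph of these new edges. The expected number of subgraphs of $\Gamma$ with $r\le6M$ vertices and $4r$ edges is at most
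\[
\sum_{r=1}^{6M}(2N^3)^r\,2^{r^2}(d/N)^{4r},
\]
which tends to zero as $N\to\infty$. Fix an outcome with no such subgraph. Every subgraph of $\Gamma$ on at most $6M$ vertices then has a vertex of degree at most $7$. By removing such vertices in turn, we can orient any of these subgraphs with all out-degrees at most $7$.

Call a triangle \emph{special} if it consists of an outer vertex $x$ and two of its neighbors $y,z$. In any ordering, each of the $N^3\binom d2$ special triangles gives an update whose positions are its three edges.

Consider a set of $e\le3M$ positions, and orient those that are edges of $\Gamma$ as above. At most $6e$ special triangles in the set have both $xy$ and $xz$ directed out of $x$. Every other one is determined by its edge $yz$ and one of the at most $14$ edges directed out of $y$ or $z$. So the set contains at most $20e$ special triangles. By Lemma~\ref{lem:lower}, the bandwidth cost is at least $N^3\binom d2/140$ in every ordering.

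Eliminating the outer vertices first gives $Z=\Theta(N^3d)$ and $F=\Theta(N^3d^2)$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

In the \emph{elimination tree}, which may be a forest, the parent of $v$ is $\min R_v$. Let $D_v$ consist of $v$ and its descendants. Two nodes are \emph{unrelated} if neither is an ancestor of the other. We use two standard facts \cite{Liu90}.
\begin{itemize}
\item[(E1)] If $w\in R_v$, then $w$ is a proper ancestor of $v$, and $w\in R_u$ for every node $u$ strictly between $v$ and $w$ in the tree.
\item[(E2)] The set $D_v$ is connected in $G$, and $R_v$ is the set of its neighbors outside $D_v$.
\end{itemize}
By (E1), if $w\in R_v$ is followed by $r$ larger elements of $R_v$, then $c_w\ge r+1$. In particular, the count drops by at most one from a child to its parent.

\subsection{Overlap}

The graph of Theorem~\ref{thm:gap} has many unrelated long columns that share their rows. The following condition rules this out.

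\begin{definition}
The pattern of $L$ has \emph{overlap at most $\delta$}, where $\delta\ge1$, if the following hold for all pairwise unrelated nodes $v_1,\dots,v_q$ and every vertex set $W$:
\begin{itemize}
\item[(O1)] $\sum_i|R_{v_i}\cap W|\le\delta(q+|W|)$;
\item[(O2)] at most $\delta|W|$ distinct nonempty sets among the $R_{v_i}$ are contained in $W$.
\end{itemize}
\end{definition}

If the tree is a path, as for dense and full-band matrices, then $q\le1$ and we may take $\delta=1$. If $G$ has maximum degree $d\ge1$, we may take $\delta=d$: the sets $D_{v_i}$ are disjoint, so by (E2) no vertex lies in more than $d$ of the $R_{v_i}$.

\begin{lemma}\label{lem:top}
If $G$ contains no subdivision of $K_h$, then every ordering has overlap bounded by a function of $h$.
\end{lemma}

\begin{proof}
A graph of average degree at least $4k$ has a $k$-connected subgraph \cite{Mad72}. A $10k$-connected graph is $k$-linked, that is, any $k$ disjoint pairs of vertices can be joined by disjoint paths \cite{TW05}. Together these imply the following statement.

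\smallskip
$(*)$ \emph{A graph of average degree at least $20h^2$ has a $5h^2$-connected subgraph, and any $h$ vertices of that subgraph are the branch vertices of a subdivision of $K_h$.}
\smallskip

\noindent To see the second part, choose $h-1$ neighbors of each of the $h$ vertices, all distinct and outside the $h$ vertices. Delete the $h$ vertices and link the chosen neighbors in $\binom h2$ pairs.

We may assume $W\subseteq\bigcup_iR_{v_i}$. Every vertex of $W$ is then a proper ancestor of some $v_i$, so $W$ is disjoint from all the sets $D_{v_i}$.

For (O1), join $v_i$ to $w\in W$ when $w\in R_{v_i}$. Suppose that this bipartite graph has more than $10h^2(q+|W|)$ edges. The subgraph given by $(*)$ has at least $5h^2$ vertices on each side, so it contains a subdivision of $K_h$ with all branch vertices in $W$. By (E2), each $v_i$ on this subdivision can be replaced by a path through $D_{v_i}$. We obtain a subdivision of $K_h$ in $G$, a contradiction.

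For (O2) we use a counting argument familiar from kernelization \cite{Kim16}. Go through the distinct nonempty sets $R_{v_i}\subseteq W$. Assign to each a pair of its elements that has not yet been assigned, if one exists. The assigned pairs form a graph $\Phi$ on $W$, and $G$ contains a subdivision of $\Phi$. By $(*)$, every subgraph of $\Phi$ has average degree below $20h^2$. Thus $\Phi$ has at most $10h^2|W|$ edges. Removing vertices of smallest degree in turn shows that it has at most $2^{20h^2}|W|$ nonempty cliques. Every set without a pair is a clique of $\Phi$. Hence $\delta=10h^2+2^{20h^2}$ suffices.
\end{proof}

From now on, except in \S\ref{sec:all}, the overlap is at most $\delta$ and constants may depend on $\delta$.

\begin{lemma}\label{lem:anti}
Let $a(t)$ be the largest number of pairwise unrelated nodes with counts above $t$. For $2\le p\le3$,
\[
\int_0^\infty p\,t^{p-1}a(t)\,dt=O\Big(\sum_vc_v^{p-1}\Big).
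\]
In particular, the squared counts of any pairwise unrelated nodes sum to $O(Z)$.
\end{lemma}

\begin{proof}
Let $W_t=\{w:c_w>t/2\}$. By the remark after (E2), at most $t/2$ elements of any $R_v$ lie outside $W_t$. So $c_v>t$ implies $|R_v\cap W_t|>t/2-1$, and (O1) gives
\[
a(t)\,(t/2-1)\le\delta\,(a(t)+|W_t|).
\]
For $t\ge8\delta$ this yields $a(t)\le4\delta|W_t|/t$. Since also $a(t)\le n$, the integral is at most
\[
(8\delta)^pn+4\delta p\int_0^\infty t^{p-2}|W_t|\,dt
=(8\delta)^pn+\frac{4\delta p}{p-1}\sum_v(2c_v)^{p-1}.
\]
The last assertion is the case $p=2$, because $c^2=\int_0^c2t\,dt$.
\end{proof}

\subsection{The Sequential Algorithm}

\subsubsection{Choosing the fronts}

For each node that has children, call one child of largest count \emph{preferred}. The edges to preferred children divide the tree into vertical paths. We cut each path into \emph{pieces}, starting from its bottom. If the first node of a piece has count $\gamma$, we call $\gamma$ the \emph{base} of the piece. The piece takes successive nodes until one of the following holds, and its type is the first that applies:
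\begin{itemize}
\item it has $\lceil\gamma/2\rceil$ nodes (a \emph{full} piece);
\item the path ends (a \emph{terminal} piece);
\item the next node has count above $2\gamma$ (a \emph{jump} piece).
\end{itemize}
All counts in the piece lie in $(\gamma/2,\,2\gamma]$.

For a piece $f$, let $S_f$ be its node set, and let $R_f=R_v$ for its top node $v$. Its \emph{front} is $I_f=S_f\cup R_f$, of size $m_f\le3\gamma$. By (E1), $R_u\subseteq I_f$ for all $u\in S_f$.

\begin{lemma}\label{lem:fronts}
For $2\le p\le3$ we have $\sum_fm_f^p=O\big(\sum_vc_v^{p-1}\big)$. In particular,
\[
\sum_fm_f^2=O(Z),\qquad\sum_fm_f^3=O(F).
\]
\end{lemma}

\begin{proof}
It suffices to bound the sum of $\gamma^p$ over all pieces. A full piece satisfies $(\gamma/2)^p\le\sum_{v\in S_f}c_v^{p-1}$, so the full pieces are accounted for.

A jump piece is followed on its path by a piece with more than twice its base. The sum over a maximal run of jump pieces is therefore smaller than the term of the full or terminal piece that follows the run.

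A piece containing a root has base $1$ and is full. So the top node $v$ of a terminal piece is a non-preferred child, and $\gamma<2c_v$. Let $\nu(t)$ be the number of non-preferred children with counts above $t$. Consider the forest consisting of all nodes with counts above $t$ and their ancestors. If a node has $r\ge1$ children counted by $\nu(t)$, then its preferred child also has count above $t$, so the node has at least $r+1$ children in this forest. Hence $\nu(t)$ is at most the number of leaves of the forest. These leaves are unrelated and have counts above $t$, so $\nu(t)\le a(t)$. Finally,
\[
\sum_{v\text{ a non-preferred child}}c_v^p=\int_0^\infty p\,t^{p-1}\nu(t)\,dt,
\]
and Lemma~\ref{lem:anti} applies.
\end{proof}

A piece $g$ is a \emph{child} of $f$ if the parent of its top node lies in $S_f$. Then $\emptyset\ne R_g\subseteq I_f$. A piece may have very many children, so we put children with the same set $R_g$ into one \emph{class}. The top nodes of the children of $f$ are pairwise unrelated. By (O2) there are at most $\delta m_f$ classes. Applying (O1) to one member of each class gives $\sum_{\text{classes}}|R_g|\le2\delta^2m_f$, and therefore
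\begin{equation}\label{eq:classes}
\sum_{\text{classes}}|R_g|^2\le2\delta^2m_f^2 .
\end{equation}

\subsubsection{Data storage and the algorithm}

List the pieces in a postorder in which the members of each class are consecutive among their siblings. The columns of $A$ are stored in this order in an input stream, and the columns of $L$ go to an output stream. A third stream holds the sizes and sorting keys produced by the symbolic analysis. All other data are kept on a stack.

The \emph{update matrix} of a piece $f$ with top node $v$ has the entries $-\sum_{k\in D_v}L_{ik}L_{jk}$ for $j\le i$ in $R_f$. It is stored by columns. Dense work is done in block-recursive storage, in which each quadrant of a matrix is contiguous and is stored recursively.

\medskip
\noindent\textbf{Algorithm 1} (cache-oblivious sparse Cholesky decomposition). For each piece $f$ in the listed order, perform the following \emph{step}. When it begins, the top of the stack holds one matrix for each class of children of $f$, namely the sum of the update matrices of that class.
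\begin{enumerate}
\item Push the entries of $A$ on and below the diagonal in the columns $S_f$.
\item Let $\mu$ be the least power of two with $\mu\ge m_f$. Allocate three $\mu\times\mu$ block-recursive matrices $X_{11},X_{21},X_{22}$, for the index sets $S_f\times S_f$, $R_f\times S_f$ and $R_f\times R_f$. Pad $X_{11}$ with an identity block and the others with zeros. Mergesort the entries of $A$ and of the class matrices by their addresses in these matrices, and add them in with one scan.
\item With the in-place recursive algorithms for Cholesky decomposition, triangular solve and multiplication, compute
\[
X_{11}\leftarrow\operatorname{Chol}(X_{11}),\qquad
X_{21}\leftarrow X_{21}X_{11}^{-T},\qquad
X_{22}\leftarrow X_{22}-X_{21}X_{21}^T .
\]
\item Mergesort the results into column order. Append the columns $S_f$ of $L$ to the output. Replace everything this step has used on the stack by the update matrix of $f$, taken from $X_{22}$.
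\item If $f$ is not a root piece and is not first in its class, add its update matrix to the matrix just below it, and pop it.
\end{enumerate}

Line 5 maintains the stated condition on the stack. The descendants of the top node of $f$ are the other nodes of $S_f$ and the nodes in the subtrees of the children of $f$. By induction, line 3 therefore completes the formulas \eqref{eq:chol} for the columns $S_f$ and produces the update matrix of $f$. Each update $(k;j,i)$ is performed once, in the piece containing $k$. All other multiplications involve padding or explicit zeros, so the algorithm is classical.

\paragraph{Arithmetic count and storage.}
By \eqref{eq:classes}, there is a number $w_f=\Theta(m_f^2)$ such that the step advances each stream by at most $w_f$ words and stays within $w_f$ addresses of the initial top of the stack. The step takes $O(m_f^3)$ operations, including the sorting. By Lemma~\ref{lem:fronts}, the totals are $O(F)$ operations and $O(Z)$ storage.

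\paragraph{Bandwidth and latency costs.}
For a power of two $\ell$, divide the address space into aligned \emph{lines} of $\ell$ words.

\begin{lemma}\label{lem:phases}
There is an absolute constant $\kappa$ such that, for every $\ell$, the execution of Algorithm~1 can be cut into $O(1+Z/\ell+F/\ell^{3/2})$ phases, each touching at most $\kappa$ lines.
\end{lemma}

\begin{proof}
It suffices that each phase touch $O(1)$ intervals of length $O(\ell)$, with absolute constants. Call a step \emph{large} if $w_f>\ell$, and \emph{small} otherwise.

Consider a large step. Each dense routine consists of at most eight recursive calls on quadrants. Cut its recursion where the blocks first have at most $\ell$ words. This gives $O(1+\mu^3/\ell^{3/2})$ calls, each touching at most three contiguous blocks. Make each call a phase. In a mergesort, make each maximal subproblem with at most $\ell$ records a phase. Cut the larger merges, and all other scans, after every $\ell$ records. Altogether the step has
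\[
O\Big(1+\frac{\mu^3}{\ell^{3/2}}+\frac{w_f}\ell\log\frac{2w_f}\ell\Big)
=O\Big(\Big(\frac{w_f}\ell\Big)^{3/2}\Big)=O\Big(\frac{m_f^3}{\ell^{3/2}}\Big)
\]
phases. The sum over all large steps is $O(F/\ell^{3/2})$.

In a run of consecutive small steps, close a phase as soon as the sum of its $w_f$ reaches $\ell$. This sum is at most $2\ell$. The phase thus stays within $2\ell$ addresses of its initial top of stack and advances each stream by at most $2\ell$. There are at most $\sum_fw_f/\ell$ completed phases of this kind, and at most one more per run. The number of runs is at most one plus the number of large steps, which is itself at most $\sum_fw_f/\ell=O(Z/\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:top}, the overlap is bounded in terms of $h$. The pieces, classes and keys are computable in polynomial time.

Let $\ell$ be the largest power of two with $\kappa\ell\le M$, and let fast memory hold the $\kappa$ most recently used lines. Each line is loaded at most once per phase. A load, together with the write-back of the evicted line, takes two messages. Including the final write-backs, Lemma~\ref{lem:phases} gives latency cost $O(1+Z/M+F/M^{3/2})$.

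Only $O(Z)$ addresses are in use, so no message needs more than $\min\{M,O(Z)\}$ words. The bandwidth cost is therefore $O(Z+F/\sqrt M)$. The matching lower bounds are \eqref{eq:lb}.
\end{proof}

The same fronts can be used with fast matrix multiplication. If matrices of order $m$ can be multiplied in $O(m^{\omega_0})$ operations, with $2<\omega_0\le3$, then line 3 can be done in $O(m_f^{\omega_0})$ operations. By Lemma~\ref{lem:fronts}, every pattern of bounded overlap can then be factored in $O(\sum_vc_v^{\omega_0-1})$ operations.

\subsection{More than Two Memory Levels}

\begin{corollary}\label{cor:hier}
Consider a hierarchy of memories of sizes $M_1,M_2,\dots$, with $M_{i+1}\ge2M_i$, whose last level holds the input and the output. Under the hypotheses of Theorem~\ref{thm:main}, a single execution of Algorithm~1 moves
\[
O\big(Z+F/\sqrt{M_i}\big)\ \text{ words}\qquad\text{in}\qquad
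O\big(1+Z/M_i+F/M_i^{3/2}\big)\ \text{ messages}
\]
between levels $i$ and $i+1$, for all $i$. Both costs are optimal among classical algorithms, up to constants independent of the number of levels.
\end{corollary}

\begin{proof}
We adapt the inclusion argument of \cite{FLPR99}. Choose $\ell_i$ for $M_i$ as above, and let level $i$ hold the $\kappa$ lines of length $\ell_i$ most recently used by the processor. Each of these lies in one line of length $\ell_{i+1}$. During any period, the processor touches no more distinct long lines than short lines. So the contents of level $i$ are always contained in those of level $i+1$, and the two-level analysis applies at every boundary at once. For the lower bound, regard levels $1,\dots,i$ as one fast memory of size at most $2M_i$.
\end{proof}

\subsection{Arbitrary Sparsity Patterns}\label{sec:all}

In this subsection the overlap is unrestricted and all constants are absolute.

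\subsubsection{Panels and jobs}

Give node $v$ the \emph{rank} $\lfloor\log_2|D_v|\rfloor$. Ranks do not decrease toward the root, and a node has at most one child of its own rank. The nodes of each rank thus form mutually unrelated vertical paths, which we call \emph{chains}.

Let $\tau(v)$ be $H-1$ minus the number of proper ancestors of $v$. A \emph{$\beta$-band} consists of all nodes with a given value of $\lfloor\tau(v)/\beta\rfloor$. A \emph{$\beta$-panel} is a nonempty intersection of a chain with a $\beta$-band. For a panel $T$ with top node $v$, put $R_T=R_v$ and $z_T=\sum_{u\in T}c_u$. The nonzeros in the columns $T$ lie in the rows $T\cup R_T$.

We now work in place, on an array with one word per position. A \emph{job} is a part of the computation, and its \emph{size} is the number of positions it touches. There are two operations on a panel.
\begin{itemize}
\item To \emph{factor} $T$ is to perform the square roots and divisions of its columns, and the updates $(k;j,i)$ with $k,j\in T$.
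\item Let $J$ be a set of consecutive elements of $R_T$. To \emph{apply $T$ to $J$} is to perform the updates with $k\in T$ and $j\in J$. This changes the positions in
\[
\Delta(T,J)=\{(i,j):j\in J,\ i\in R_T,\ i\ge j\}.
\]
\end{itemize}

\begin{lemma}\label{lem:jobs}
Both operations on a $\beta$-panel split into jobs of size at most $3\beta^2$. Factoring consists of one job followed by mutually independent jobs, of total size $O(z_T)$. Applying consists of independent jobs of total size $O(z_T+|\Delta(T,J)|)$.
\end{lemma}

\begin{proof}
The first job factors the diagonal block. By (E1), each row in $R_T$ occupies the last $t$ columns of $T$, for some $t$, and solving for it needs only the trailing $t\times t$ triangle of the diagonal block. Sort the rows by decreasing $t$ and make a job from each group of $\beta$ rows. The triangle needed by the first group has at most $z_T$ positions. For a later group with largest value $t$, the triangle has at most $\beta t$ positions, which is at most the number of entries in the preceding group. The total size is $O(z_T)$.

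For the second operation, let $J\ne\emptyset$ and $R'=\{i\in R_T:i\ge\min J\}$. Then $|J||R'|\le2|\Delta(T,J)|$. Cut $J$ and $R'$ into groups of $\beta$ rows, and make a job from each pair of groups. A row of the panel has at most $\beta$ entries. It is read $\lceil|J|/\beta\rceil$ times as a member of $R'$, and $\lceil|R'|/\beta\rceil$ times as a member of $J$. The total size is at most $2z_T+3|J||R'|$.
\end{proof}

We will bound the sets $\Delta(T,J)$ with the following observation.
\begin{itemize}
\item[(P)] Fix a position $(i,j)$ and a chain. By (E1), the nodes $k$ of the chain with $i,j\in R_k$ are consecutive. Each gives one update into $(i,j)$. Any $x$ consecutive nodes meet at most $x/\beta+2$ of the $\beta$-panels. Finally, $(i,j)\in\Delta(T,J)$ only if $T$ contains such a node $k$.
\end{itemize}

\subsubsection{Reduction to multiplication}

\begin{theorem}\label{thm:all}
For every pattern of order $n\ge4$ and every $M$, the least bandwidth cost $B$ of a classical Cholesky decomposition satisfies
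\[
Q(3M)/7\ \le\ B\ =\ O\big(Q(3M)\log\log n\big).
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, let $\lambda=\lceil\log_2(1+\log_2n)\rceil$, so that all ranks lie in $[0,2^\lambda)$. Put $\beta=\lfloor\sqrt M/2\rfloor$. We recurse on dyadic intervals of ranks, as Toledo's algorithm \cite{Tol97} recurses on columns.
\begin{itemize}
\item For an interval with more than one rank, first process its lower half. Then perform all \emph{crossing} updates $(k;j,i)$, those with the rank of $k$ in the lower half and the rank of $j$ in the upper half. Then process the upper half.
\item For a single rank, take the $\beta$-panels of each chain from the bottom up. Factor each panel $T$, and apply it to the elements of $R_T$ in its own chain.
\end{itemize}
If $k$ and $j$ have equal ranks, they lie in one chain. Otherwise the update is crossing for exactly one interval. So every update is performed once, after its operands are final and before its target is completed.

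Every job fits in fast memory. For the single ranks, a position $(i,j)$ is changed only by panels in the chain of $j$. By (P), the sets $\Delta(T,J)$ have total size at most $F/\beta+2Z$. By Lemmas~\ref{lem:jobs} and~\ref{lem:lower}, this part costs $O(Z+F/\sqrt M)=O(Q(3M))$.

For the crossing updates, take an optimal $(M/3)$-cover and assign each update to a set containing its positions. To serve an interval $I$, go through the sets. From each, load the positions whose column has its rank in $I$, perform the assigned updates that are crossing for $I$, and write back. These positions suffice, since an update uses only the columns $k$ and $j$. A position of a set is loaded for at most $\lambda$ intervals. The cost is at most $2\lambda Q(M/3)$, and \eqref{eq:scale} completes the proof.
\end{proof}

\subsection{The Parallel Algorithm}

We return to patterns of bounded overlap. The algorithm uses larger blocks for updates that span more levels of the tree, in the manner of Tiskin's dense algorithm \cite{Tis02}.

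\begin{theorem}\label{thm:par}
Suppose that the overlap is bounded, $b\le H$ is a power of two, and $M\ge C(Z/P+b^2)$ for a sufficiently large absolute constant $C$. Put
\[
\Lambda=\Big(\frac{FZH}{P^2}\Big)^{1/3},\qquad
B_b=\frac ZP+\frac F{P\sqrt M}+\Lambda+bH .
\]
For a suitable distribution of the input, without replication, there is a classical parallel algorithm with arithmetic cost $\tO(F/P+b^2H)$, bandwidth cost $\tO(B_b)$ and latency cost $\tO(B_b/M+H/b)$.
\end{theorem}

\begin{proof}
We may assume that $P$ is a power of two. Let $M'$ be a small constant fraction of $M$ with $3b^2\le M'$. A \emph{round} is a collection of jobs that are independent, except that several may add to the same position.

\emph{The rounds.} Call an update $(k;j,i)$ \emph{local} if $k$ and $j$ lie in one $b$-band. Every other update has a unique \emph{width}: the power of two $w\ge b$ such that $k$ is in the lower half and $j$ in the upper half of one $2w$-band. An update of width $w$ is determined by $(i,k)$ and one of at most $w$ choices of $j$. So there are at most $V_w=\min\{F,wZ\}$ of them.

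Process the $b$-bands upward. Within a band, take the ranks in increasing order. For each rank, factor its $b$-panels and apply each panel $T$ to the elements of $R_T$ in the band. This takes three rounds per rank.

When the lower half of a $2w$-band is finished, perform the width-$w$ updates of that band in one round. To do so, apply each $\beta_w$-panel $T$ of the lower half to the elements of $R_T$ in the upper half. Here $\beta_w$ is the largest power of two not exceeding
\[
\min\big\{w,\ \sqrt{M'/3},\ \max\{1,x_w\}\big\},\qquad x_w=\Big(\frac{V_ww}{PH}\Big)^{1/3}.
\]
This order respects all dependencies. There are $\tO(H/b)$ local rounds, and at most $H/w$ rounds for each of the $O(\log n)$ widths.

\emph{Sizes of the rounds.} If a chain updates $(i,j)$, then either $j$ lies in the chain, or $i,j\in R_v$ for its top node $v$. The top nodes of each rank are unrelated. By Lemma~\ref{lem:anti}, there are thus $O(Z\log n)$ pairs consisting of a chain and a position that it updates. By (P) and Lemma~\ref{lem:jobs}, the local jobs have total size $\tO(Z)$, and the jobs of width $w$ have total size $\tO(Z+V_w/\beta_w)$.

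\emph{Executing a round.} Consider a round with panel parameter $\beta$. Each job performs $O(\beta)$ flops per position. By splitting the round into $O(\log n)$ parts, we may assume that the ratio of flops plus size to size varies by at most a factor of two among its jobs. Let $\Sigma$ be their total size, and put $s=\min\{M',\lceil\Sigma/P\rceil+3\beta^2\}$. Pack the jobs into bundles of size at most $2s$, all but one of size at least $s$. A \emph{superstep} executes up to $P$ bundles, one per processor. The number of supersteps is $O(1+\Sigma/(PM))$, and $s$ times this number is $O(\Sigma/P+\beta^2)$.

We claim that a superstep needs $\tO(1)$ messages of $O(s)$ words along the critical path. This is a standard simulation of shared memory; compare \cite{Val90}. Divide the positions into groups of $P$, and distribute each group cyclically with an independent random offset. Each processor owns at most $\lceil Z/P\rceil$ positions. The number of positions that it owns among those touched in a superstep is a sum of independent indicators with mean at most $2s$. There are polynomially many supersteps in $n$. By the Chernoff and union bounds, some choice of offsets makes all these numbers $O(s\log(nP))$.

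A transfer in which each processor sends and receives $O(s)$ words splits into $O(s)$ permutations, by bipartite edge coloring. The Bene\v s network \cite{Ben65} routes any permutation in $O(\log P)$ exchanges between fixed partners. Routing all the permutations together takes $O(\log P)$ messages of $O(s)$ words.

To read their data, the processors make at most $2sP$ requests, each processor asking for a position at most once. List the requests by position, and place the $r$th request on processor $r\bmod P$. Send each value from its owner to its first request, using $O(\log(nP))$ transfers. Copy it to its other requests by cyclic shifts of distances $1,2,4,\dots,P/2$. One more transfer delivers the values. Results return along the reverse routes, with contributions to the same position added on the way. All buffers have size $O(s)$ and fit in memory. This proves the claim.

\emph{Totals.} A round with $\phi$ flops therefore costs $\tO(\Sigma/P+\beta^2)$ words, $\tO(1+\Sigma/(PM))$ messages and $\tO((\phi+\Sigma)/P+\beta^3)$ flops. Since $V_w^2/w\le FZ$,
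\[
\frac{V_w}{Px_w}=\frac Hw\,x_w^2=\Big(\frac{V_w^2H}{wP^2}\Big)^{1/3}\le\Lambda .
\]
The choice of $\beta_w$ now gives
\[
\frac{V_w}{P\beta_w}=O\Big(\frac ZP+\frac F{P\sqrt M}+\Lambda\Big),\qquad
\frac Hw\beta_w^2\le\Lambda+H,\qquad
\frac Hw\beta_w^3\le\frac FP+H .
\]
The local rounds contribute $\tO(Z/P+bH)$ words and $\tO(F/P+b^2H)$ flops. Summing gives the stated bandwidth and latency costs, and $\tO(F/P+b^2H+B_b)$ flops. Finally, $3\Lambda\le F/P+Z/P+H$, so $B_b=O(F/P+b^2H)$.
\end{proof}

Suppose that $F/(P\sqrt M)$ exceeds a large constant times $MZH/F+H$. Since $F\le ZH$, it then exceeds a large constant times $M$, and the negative terms in \eqref{eq:parlb} can be dropped. Also $Z/P$, $\Lambda$ and $H$ are all at most $F/(P\sqrt M)$. So $b=1$ gives optimal bandwidth and arithmetic costs up to polylogarithmic factors. This proves Conclusion~5. If in addition $PMH=\tO(F)$, then $b=\Theta(\min\{H,\sqrt M\})$ makes all three costs optimal up to such factors.

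\section{Conclusion}

On graphs with an excluded topological minor, the number of nonzeros and the number of flops determine the sequential communication cost of classical Cholesky decomposition, for every ordering. One cache-oblivious algorithm attains that cost in words and in messages at all memory levels. On general graphs these two statistics do not determine the cost, but the bandwidth cost of the product $L\cdot L^T$ does, up to a factor $O(\log\log n)$.

Several questions remain. We do not know whether the factor $\log\log n$ is necessary. The parallel algorithm loses polylogarithmic factors, and we have not shown it to be optimal when the elimination tree is tall. Our lower bounds assume classical algorithms, so the effect of recomputation and of distributivity on these patterns is also left open.

\end{document}
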